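# A Sharp Sensitivity Threshold for Differential Privacy with Bounded Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the sensitivity of a problem must be to guarantee that it can be solved privately in small space. We use the model of Dinur, Stemmer, Woodruff and Zhou, in which a dataset is compressed to a summary and one query is then answered from the summary. Running time is unrestricted, and we make no cryptographic assumptions.

Consider problems of sensitivity $\Delta$ that have a randomized non-private summary of $O(s)$ bits with a fixed error $\alpha\le 1/20$. We ask for a private algorithm with error $1/3$.

1. For answers in $[0,1]$ and $2^{-s}\le\varepsilon\le c(\alpha)$, the threshold is $\Delta=\Theta(\varepsilon^2/s)$.
2. For answers in an arbitrary metric space and $1/\mathrm{poly}(s)\le\varepsilon\le1$, the threshold is $\Delta=\varepsilon^2/s^3$, up to a factor $O(\log^3 s)$.

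Below these thresholds, pure $\varepsilon$-differential privacy is achievable in space $O(s)$ and $O(s^2)$, respectively. Just above them, we construct problems that require space doubly exponential in $s$, even under $(\varepsilon,2^{-s})$-differential privacy. With unlimited space, sensitivities of order $\varepsilon$ and $\varepsilon/s$ would suffice.

## 1 Introduction

A packing argument [HT10] bounds the accuracy of a private algorithm by following short paths from one dataset to many others that have different correct answers. Low sensitivity defeats this argument, because all such paths are then long.

An algorithm with bounded space forgets most of its input. This lets us replace the dataset after every step by another one that looks the same to the algorithm, and so reach a distant answer much faster than any real path can. We use this idea to prove space lower bounds, and show that the resulting sensitivity thresholds are essentially optimal.

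### 1.1 Differential privacy with bounded space

We follow Dinur, Stemmer, Woodruff and Zhou [DSWZ23]. A *problem* is a function $P:X^n\times Q\to M$, where $X$ is the data domain, $Q$ is a set of queries, and $(M,\mathrm{dist})$ is a metric space. Two datasets are *neighbors* if they differ in one record. The problem has *sensitivity* $\Delta$ if $\mathrm{dist}(P(D,q),P(D',q))\le\Delta$ for all neighbors $D,D'$ and all $q$.

**Definition 1.1** ([DSWZ23, DMNS06])**.** An algorithm with *space* $S$ is a pair $\mathcal A=(\mathcal A_1,\mathcal A_2)$ of procedures with independent random coins. The first maps a dataset to a summary $z\in\{0,1\}^S$. The second maps $(z,q)$ to an answer.

- The algorithm has *error* $\alpha$ if, for every $D$ and $q$, its answer is within $\alpha$ of $P(D,q)$ with probability at least $9/10$.
- It is *$(\varepsilon,\delta)$-differentially private (DP)* if, for every $q$, all neighbors $D,D'$ and every event $E$,
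$$\Pr[\mathcal A_2(\mathcal A_1(D),q)\in E]\le e^{\varepsilon}\Pr[\mathcal A_2(\mathcal A_1(D'),q)\in E]+\delta .$$

We write $\varepsilon$-DP when $\delta=0$. The summary itself need not be private.

Assuming sub-exponentially secure encryption, Dinur et al. exhibit a problem for which efficient private algorithms need exponentially more space than non-private ones. Their separation persists when the sensitivity is superpolynomially small in the non-private space. Privacy would be easy at such a sensitivity if the whole dataset could be stored.

**Question 1.2.** *Down to what sensitivity can such a separation hold against all algorithms?*

#### 1.1.1 Our results

We compare an arbitrarily small constant non-private error $\alpha\le1/20$ with private error $1/3$. Hidden constants may depend on $\alpha$. We begin with problems whose answer is one number.

**Theorem 1.3 (informal).** *Let $M=[0,1]$ and $2^{-s}\le\varepsilon\le c(\alpha)$.*

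1. *Some problem with non-private space $O(s)$ and sensitivity $O(\varepsilon^2/s)$ requires space $\varepsilon^2n$ under $(\varepsilon,\varepsilon)$-DP. Its dataset consists of $n=2^{2^s}$ bits.* (See Theorem 3.1.)
2. *Every problem with non-private space $s$ and sensitivity at most a small constant times $\varepsilon^2/s$ has an $\varepsilon$-DP algorithm with space $O(s)$.* (See Theorem 5.1.)

Our main result concerns general answers.

**Theorem 1.4 (informal).** *Let $1/\mathrm{poly}(s)\le\varepsilon\le1$.*

1. *Some problem with answers in $\ell_\infty$, non-private space $O(s)$ and sensitivity $O(\varepsilon^2\log^3(s)/s^3)$ requires space $n/\mathrm{polylog}(n)$ under $(\varepsilon,2^{-s})$-DP. Its dataset consists of $n\ge2^{2^s}$ bits.* (See Theorem 4.1.)
2. *In every metric space, every problem with non-private space $s$ and sensitivity at most a small constant times $\varepsilon^2/s^3$ has an $\varepsilon$-DP algorithm with space $O(s^2)$.* (See Theorem 5.1.)

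Both lower bounds cover the regime $\delta\le1/n$ considered in [DSWZ23].

The two theorems are the endpoints of one rule. Suppose that the possible answers to each query can be covered by $2^d$ balls of radius $2\alpha$. One may always take $d\le s$. With unlimited space, the exponential mechanism [MT07] succeeds once $1/\Delta$ is of order $d/\varepsilon$. With small space, the requirement becomes
$$\frac1\Delta\;\approx\; s\cdot\Big(\frac d\varepsilon\Big)^2 .$$
Theorems 4.1 and 5.1 prove this up to a factor $O(\log^3(s/\varepsilon))$, provided that $C\log(s/\varepsilon)\le d\le s$, $\log^2(s/\varepsilon)\le s$ and $\delta\le 2^{-d}$.

The results have three limitations. The hard problems are artificial, and we do not claim that they or our algorithms are efficiently computable. The hard datasets are much larger than $1/\Delta$, so the lower bounds do not cover averages of sensitivity $1/n$. Finally, for general metric spaces we leave open the threshold when $\log(1/\delta)\ll s$.

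### 1.2 Our techniques

#### 1.2.1 Our techniques: Using one record many times

Our hard functions depend on the dataset through a *state*, which changes when a record is flipped. The algorithm may remember the state, but it cannot remember how each flip would change it. We can therefore flip a record, redraw the dataset given the new state, and repeat the same change.

For a single number, the state is a CountSketch [CCF02] with $s$ buckets per row. Repeating one flip $m$ times moves the queried counters by $m$. Flipping $L$ distinct records moves them by only about $1+\sqrt{L/s}$ on average. Thus $m$ steps of our argument do the work of $sm^2$ real changes. Taking $m\approx1/\varepsilon$ gives Theorem 1.3.

#### 1.2.2 Our techniques: Reaching many answers

To take $m\approx d/\varepsilon$, we need walks from a common start to $2^d$ different answers. Using $d$ independent copies would multiply the non-private space by $d$, and would give only a quadratic bound.

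Instead, the counters serve as pointers into a large table of $d$-bit words, and the query contains a copy of the table. The answer is the value of a mismatch between the two tables near a pointer. One fingerprint of all nearby entries recovers such a mismatch, so the cost $d$ is paid once for all the pointers in a row.

The first step of the walk creates a mismatch far from the pointers, where it has almost no effect. The remaining $m$ steps move a pointer onto it.

#### 1.2.3 Our techniques: The matching upper bound

The upper bound combines standard tools. Regularization [BE02] makes the distribution of the summary stable in total variation. We then aggregate several summaries privately, in the spirit of [NRS07], and bound the privacy loss as in Karwa and Vadhan [KV18].

### 1.3 Additional related work

Epasto, Lyu and Manurangsi [ELM26] prove an unconditional exponential space separation for natural streaming problems. It concerns user-level privacy under continual release, with a promise on the stream. Our bounds concern one answer to a total function of one-bit records.

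If the non-private summary is *deterministic*, one can apply the exponential mechanism to the summary itself [MMP+10, MMNW11]. This gives error $\alpha+O(s\Delta/\varepsilon)$ in space $s$. Our results show that this guarantee fails for randomized summaries, in its dependence on both $s$ and $\varepsilon$, even if exponentially more space is allowed.

The transformations of [BGMZ23, Tět24] add noise that scales with the approximation error divided by $\varepsilon$. They are most useful when that error can be reduced cheaply, which we do not assume.

Our first construction was inspired by the use of Mazur maps to obstruct Lipschitz approximation (see [Nao15]). The information bounds are the usual ones for the index problem (see [KNR99]).

### 1.4 Paper structure

Section 2 gives a tool for defining problems of low sensitivity. Sections 3 and 4 prove the lower bounds, and Section 5 proves the upper bound.

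In Sections 2–4 we fix $\alpha\in(0,1/20]$ and put $\gamma=\alpha/3$. Constants in these sections depend only on $\alpha$. We write $\log$ for $\log_2$ and measure information in nats.

## 2 Flat Datasets

We will first define a function that changes little near typical datasets, and then correct it to have low sensitivity everywhere. Let $Y$ be a finite set, let $G:\{0,1\}^n\times Q\to[0,1]^Y$, and let $L\ge1$ be an integer. We use the $\ell_\infty$ metric on $[0,1]^Y$ and write $|D-D'|$ for Hamming distance.

**Definition 2.1.** A dataset $D$ is *flat* if $\|G(D',q)-G(D,q)\|_\infty\le\gamma$ for all $q$ and all $D'$ with $|D-D'|\le2L$.

The next lemma uses McShane's extension formula [McS34]. Lipschitz extensions are a familiar tool in privacy [KNRS13].

**Lemma 2.2.** *There is a problem $P:\{0,1\}^n\times Q\to[0,1]^Y$ of sensitivity $1/L$, and a function $\rho:\{0,1\}^n\to[0,1]$ equal to $1$ on flat datasets, such that for all $D,q,y$,*
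$$0\le P_y(D,q)-\min\{G_y(D,q),\rho(D)\}\le2\gamma. \tag{1}$$
*If $G$ can be solved with space $S$ and error $\gamma$, then $P$ can be solved with space $S+O(1)$ and error $\alpha$.*

*Proof.* Let $r(D)$ be the distance from $D$ to the nearest flat dataset, or $\infty$ if there is none. Define
$$\rho(D)=\max\Big\{0,1-\frac{r(D)}L\Big\},\qquad \widetilde G_y(D,q)=\max_{D'}\Big(G_y(D',q)-\frac{|D-D'|}L\Big),$$
and let $P_y=\min\{\widetilde G_y,\rho\}$. Both $\rho$ and $\widetilde G_y$ have sensitivity $1/L$, so $P$ does too. Also $G_y\le\widetilde G_y\le1$.

If $\rho(D)=0$, then (1) is immediate. Otherwise $D$ is within distance $L$ of a flat dataset $D_0$. The maximum defining $\widetilde G_y(D,q)$ is attained within distance $L$ of $D$, because all farther terms are negative. Both $D$ and the maximizer are then within $2L$ of $D_0$. Hence $\widetilde G_y(D,q)\le G_y(D,q)+2\gamma$, which proves (1).

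To solve $P$, store the summary for $G$ together with $\rho(D)$ to precision $\gamma$. Answer with the coordinatewise minimum of the two estimates. By (1), the error is at most $3\gamma=\alpha$. ∎

## 3 Space Hardness for a Single Number

**Theorem 3.1.** *There are constants $c,C>0$ such that the following holds whenever $2^{-s}\le\varepsilon\le c$ and $2^{Cs}\le n\le2^{2^s}$. There is a problem $P:\{0,1\}^n\times Q\to[0,1]$ such that:*

1. *$P$ has sensitivity $O(\varepsilon^2/s)$.*
2. *$P$ can be solved non-privately with space $O(s)$ and error $\alpha$.*
3. *Every $(\varepsilon,\varepsilon)$-DP algorithm for $P$ with error $1/3$ has space at least $\varepsilon^2n$.*

*Proof.* Set $m=\lfloor1/(5\varepsilon)\rfloor$ and $L=\lfloor\gamma^2sm^2/8\rfloor$. Choose $c$ so that $m\ge4/\gamma$. Then $L=\Theta(s/\varepsilon^2)$.

**The hash functions.** For each *row* $x\in[N]$, choose uniformly random functions $h_x:[n]\to[s]$ and $\sigma_x:[n]\to\{\pm1\}$. For $j\ne i$, put
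$$\theta_x(i,j)=\sigma_x(j)\cdot\mathbf 1[h_x(j)=h_x(i)].$$
The product $\theta_x(i,j)\theta_x(i,j')$ has expectation $\mathbf 1[j=j']/s$. By Hoeffding's inequality and a union bound, for some $N=O(L^4\log n)=2^{O(s)}$ we can fix the functions so that
$$\Big|\frac1N\sum_x\theta_x(i,j)\theta_x(i,j')-\frac{\mathbf 1[j=j']}s\Big|\le\frac1{4L^2}\qquad\text{for all }i\text{ and all }j,j'\ne i. \tag{2}$$

**The problem.** A dataset $u\in\{0,1\}^n$ defines counters
$$c_{x,b}(u)=\sum_{j:\,h_x(j)=b}\sigma_x(j)u_j\ \in\mathbb Z_{2m}.$$
A query is a pair $(i,v)\in[n]\times\mathbb Z_{2m}^N$. Writing $|a|\in[0,m]$ for the cyclic distance from $a$ to $0$, define
$$G(u,(i,v))=\frac1{Nm}\sum_x\big|c_{x,h_x(i)}(u)-v_x\big|.$$

Every dataset is flat. Indeed, suppose $e=u'-u$ has at most $2L$ nonzero entries. By (2),
$$\frac1N\sum_x\Big(\sum_{j\ne i}e_j\theta_x(i,j)\Big)^2\le\frac{2L}s+1.$$
Record $i$ moves each queried counter by at most $1$. By the Cauchy–Schwarz inequality, $G$ therefore changes by at most $(2+\sqrt{2L/s})/m\le\gamma$.

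Let $P$ be given by Lemma 2.2. Then Item 1 holds, and $G\le P\le G+2\gamma$ everywhere.

**The non-private algorithm.** Sample $\lceil10/\gamma^2\rceil$ rows. Store the index of each, together with its $s$ counters rounded down to multiples of $\lfloor\gamma m/2\rfloor$. This takes $O(s+\log N)=O(s)$ bits.

Estimate $G$ by averaging over the sampled rows. Rounding contributes error at most $\gamma/2$. By Chebyshev's inequality, sampling contributes at most $\gamma/2$ with probability at least $9/10$. Lemma 2.2 gives Item 2.

**The lower bound.** Let $\mathcal A$ be as in Item 3, with space $S$. For $t\in\{0,\dots,m\}$, let $q_t(u,i)$ be the query $(i,v)$ with
$$v_x=c_{x,h_x(i)}(u)-t\,\sigma_x(i).$$
Then $G(u,q_t(u,i))=t/m$. For independent uniform $u$ and $i$, define
$$p_{t,b}=\Pr\big[\mathcal A_2(\mathcal A_1(u),q_t(u,i))>\tfrac12\ \big|\ u_i=b\big].$$
Accuracy gives $p_{0,0}\le0.1$ and $p_{m,1}\ge0.9$.

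Suppose $u_i=0$, and let $u'$ be $u$ with that bit flipped. Then $q_t(u,i)=q_{t+1}(u',i)$. Under $(\varepsilon,\delta)$-DP, the probabilities of an event on neighboring inputs differ by at most $\varepsilon+\delta$. Hence
$$p_{t+1,1}\le p_{t,0}+2\varepsilon. \tag{3}$$

Next let $Z$ consist of $\mathcal A_1(u)$ and all the counters. It has at most $S+S_0$ bits, where $S_0=Ns\lceil\log 2m\rceil=2^{O(s)}$. The bits of $u$ are independent, so
$$\sum_iI(u_i;Z)\le(S+S_0)\ln2.$$
By Pinsker's inequality, the laws of $Z$ given $u_i=0$ and given $u_i=1$ are within total variation distance $\sqrt{2I(u_i;Z)}$. The answer to $q_t(u,i)$ is a randomized function of $(Z,i,t)$. Averaging over $i$ therefore gives
$$|p_{t,0}-p_{t,1}|\le\eta:=\sqrt{2(S+S_0)\ln2/n}. \tag{4}$$

Alternating (3) and (4) yields $0.8\le m(2\varepsilon+\eta)\le0.4+m\eta$. Thus $\eta\ge2\varepsilon$, and so $S+S_0\ge2\varepsilon^2n$. For large enough $C$ we have $S_0\le\varepsilon^2n$, and Item 3 follows. ∎

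## 4 Space Hardness for General Answers

**Theorem 4.1.** *There is a constant $C$ such that the following holds. Let $s\ge2$, $d$ and $k$ be integers, let $\varepsilon\in(0,1]$, and put $\Lambda=\log(s/\varepsilon)$. Suppose that*
$$C\Lambda\le d\le s,\qquad\Lambda^2\le s,\qquad2\le k\le2^{2^s}.$$
*Then there is a problem $P$ with answers in $\ell_\infty$, on datasets of $n$ bits for some $k\le n\le k\cdot2^{O(s)}$, such that:*

1. *$P$ has sensitivity $O\big(\varepsilon^2\Lambda^3/(sd^2)\big)$.*
2. *$P$ can be solved non-privately with space $O(s)$ and error $\alpha$.*
3. *The range of $P$ is covered by $2^{O(d)}$ balls of radius $2\alpha$.*
4. *Every $(\varepsilon,2^{-d})$-DP algorithm for $P$ with error $1/3$ has space at least $2^{-d}k$.*

Item 1 of Theorem 1.4 is the case $d=s$ and $k=2^{2^s}$.

### 4.1 The problem

**Parameters.** Let $m$ be the largest odd integer with $m+1\le d/(4\varepsilon)$. Put $\beta=\gamma/13$ and
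$$B=\Big\lceil\frac s{\Lambda^2}\Big\rceil,\qquad \ell=\lceil4\Lambda\rceil,\qquad R=\Big\lfloor\frac m4\Big\rfloor,$$
$$L=\Big\lfloor\frac{\beta^2Bm^2}{24\Lambda}\Big\rfloor,\qquad N=\Big\lceil\frac{2L\ln(2k+1)+3}{2\beta^2}\Big\rceil.$$
Taking $C$ large makes $\Lambda$ as large a constant as we need. It also ensures that $\beta m\ge4\Lambda$ and $R\ge m/5$. We have
$$m+1\le2^\Lambda,\qquad L\le2^{3\Lambda},\qquad L=\Theta\Big(\frac{sd^2}{\varepsilon^2\Lambda^3}\Big),\qquad N=2^{O(s)}.$$

**States.** Let $\mathbb T=\mathbb Z_m^\ell$. For $p\in\mathbb T$, let $|p|$ be the largest cyclic distance from a coordinate of $p$ to $0$. A *position* is a pair $(b,p)\in[B]\times\mathbb T$.

A *state* has $N$ rows. Row $x$ consists of

- $B$ *pointers* $c_{x,1},\dots,c_{x,B}\in\mathbb T$, and
- a *table* $\phi_x:[B]\times\mathbb T\to\mathbb F_2^d$.

The *distance* of position $(b,p)$ in row $x$ is $|c_{x,b}-p|$. States form a finite abelian group $\mathbb G$ under componentwise addition. Since $\ell\log m=O(\Lambda^2)=O(s)$, we have $\log|\mathbb G|=2^{O(s)}$.

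**Moves.** Let $Y=\mathbb F_2^d\setminus\{0\}$. We define two distributions on $\mathbb G$ by their effect when added to a state.

- A *random shift* chooses, independently in each row, a uniform $b\in[B]$ and a uniform vector in $\{\pm1\}^\ell$. It adds this vector to pointer $b$.
- A *random edit* chooses one uniform $y\in Y$. Independently in each row, it adds $y$ to the table at a uniform position.

Both distributions are invariant under negation.

**Datasets.** A dataset consists of bits $u_1,\dots,u_{2k}$, followed by a binary encoding of $w_0,\dots,w_{2k}\in\mathbb G$ in which every bit is repeated $4L+1$ times. We decode an arbitrary bit string by majority, reading an invalid code for a group element as $0$. The length $n$ satisfies $k\le n\le k\cdot2^{O(s)}$. The state of a dataset is
$$\xi(D)=w_0+\sum_{j=1}^{2k}u_jw_j .$$

**Queries and answers.** A query $q=(\psi_1,\dots,\psi_N)$ gives one table for each row. A *mismatch* in row $x$ is a position where $\phi_x$ and $\psi_x$ differ. Its *value* is their difference there, an element of $Y$.

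A pair $(x,r)\in[N]\times[R]$ *votes for $y$* if row $x$ has exactly one mismatch at distance less than $r$, and this mismatch has value $y$. Using the state $\xi(D)$, define $G(D,q)\in[0,1]^Y$ by
$$G_y(D,q)=\Pr_{x,r}\big[(x,r)\text{ votes for }y\big],$$
where $x$ and $r$ are uniform. Let $P$ be obtained from $G$ by Lemma 2.2.

### 4.2 A non-private algorithm

**Lemma 4.2.** *Items 1–3 of Theorem 4.1 hold.*

*Proof.* Item 1 holds because the sensitivity is $1/L$.

For Item 2, sample $t=\lceil20/\gamma^2\rceil$ independent pairs $(x,r)$. For each one, store $x$, $r$ and the pointers of row $x$. This takes $O(\log N+B\ell\log m)=O(s)$ bits, and it determines the set $I$ of positions at distance less than $r$.

Also store a fingerprint of $\phi_x|_I$. Recall that polynomial hashing maps an $h$-bit string to $O(\log(h/\theta))$ bits, including the seed, so that any fixed different string collides with it with probability at most $\theta$. We take $\theta=1/(100t|I|2^d)$. Since $|I|\le Bm^\ell$, the fingerprint has $O(d+\log B+\ell\log m)=O(s)$ bits.

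Given the query, test the fingerprint against every string that differs from $\psi_x|_I$ in exactly one position. There are at most $|I|2^d$ such strings. With probability at least $0.99$, no false match occurs for any sampled pair, and all $t$ votes are recovered correctly.

Let $\widehat G$ be the vector of empirical frequencies of the true votes. Each pair casts at most one vote, so $\mathbb E\|\widehat G-G\|_2^2\le1/t$. By Markov's inequality, $\|\widehat G-G\|_\infty\le\gamma$ with probability at least $0.95$. Lemma 2.2 now gives Item 2.

For Item 3, inequality (1) places each value of $P$ within $2\gamma$ of a nonnegative vector whose coordinates sum to at most $1$. Round that vector down to multiples of $1/h$, where $h=\lceil1/\alpha\rceil$. There are at most $(|Y|+1)^h=2^{dh}$ possible results, and $2\gamma+1/h\le2\alpha$. ∎

### 4.3 Random datasets are flat

Let $\mathcal D$ be the following distribution on correctly encoded datasets. The bits $u_j$ and the element $w_0$ are uniform. The elements $w_1,\dots,w_k$ are random shifts, and $w_{k+1},\dots,w_{2k}$ are random edits. All these choices are independent.

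Flipping $u_j$ adds $\widetilde w_j=(1-2u_j)w_j$ to the state. Under $\mathcal D$, the state is uniform, each $\widetilde w_j$ has the law of $w_j$, and $\xi(D),\widetilde w_1,\dots,\widetilde w_{2k}$ are independent.

**Lemma 4.3.** *A dataset $D\sim\mathcal D$ is flat with probability at least $9/10$.*

*Proof.* Changing at most $2L$ bits does not affect the decoded elements $w_j$. It therefore adds $\sum_{j\in J}\widetilde w_j$ to the state, for some $J\subseteq[2k]$ with $|J|\le2L$. Fix such a set $J$. Call a row *calm* if

- (a) no edit in $J$ touches a position whose distance in the original state is less than $R$, and
- (b) the shifts in $J$ together move every coordinate of every pointer by at most $\beta m$.

A uniform position has distance less than $R$ with probability $((2R-1)/m)^\ell\le2^{-\ell}$. Thus (a) fails with probability at most $2L\cdot2^{-\ell}\le2^{1-\Lambda}\le\beta$.

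The displacement of one coordinate is a sum of independent symmetric variables in $\{0,\pm1\}$, with total variance at most $2L/B$. By Bernstein's inequality, its absolute value exceeds $\beta m$ with probability at most
$$2\exp\Big(-\frac{\beta^2m^2}{4L/B+2\beta m/3}\Big)\le2e^{-3\Lambda}.$$
Here we used that each term in the denominator is at most $\beta^2m^2/(6\Lambda)$. Hence (b) fails with probability at most $2B\ell e^{-3\Lambda}\le\beta$.

Calmness does not depend on the values added by the edits, so it is independent across rows. By Hoeffding's inequality, more than $3\beta N$ rows fail to be calm with probability at most $e^{-2\beta^2N}$. There are at most $(2k+1)^{2L}$ sets $J$. By the choice of $N$, with probability at least $1-e^{-3}$ every $J$ has at most $3\beta N$ rows that are not calm.

It remains to bound the effect of $J$ on a calm row, for an arbitrary query. Apply the edits first. By (a), they change no vote.

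Now apply the shifts, which leave the mismatches and their values fixed. Write $r_e$ for the distance of a mismatch $e$. The probability over $r$ that $e$ is the only mismatch at distance less than $r$ equals
$$\frac1R\max\Big\{0,\ \min\big\{R,\min_{e'\ne e}r_{e'}\big\}-r_e\Big\}. \tag{5}$$
This is positive for at most one $e$. So the probability that the row votes for $y$ is the maximum of (5) over mismatches of value $y$, or $0$ if there are none. By (b), each distance changes by at most $\beta m$. The maximum therefore changes by at most $2\beta m/R\le10\beta$.

Averaging over the rows, each $G_y$ changes by at most $10\beta+3\beta=\gamma$. ∎

### 4.4 One step of the walk

Fix an $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ with space $S$, and put $\eta=\sqrt{S/k}$. For a state $\xi$, let $\nu_\xi$ be the law of $\mathcal A_1(D)$ when $D\sim\mathcal D$ is conditioned on $\xi(D)=\xi$. Let $\mathrm{guess}(z,q)\in Y$ be the index of the largest coordinate of $\mathcal A_2(z,q)$, with ties broken in a fixed way.

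**Definition 4.4.** A random pair of states $(\xi,\xi')$ is a *typical step* if $\xi$ is uniform, $\xi'-\xi$ is independent of $\xi$, and $\xi'-\xi$ has the law of a random shift or the law of a random edit.

In the next lemma, the query may be correlated with the step in any way.

**Lemma 4.5.** *Let $(\xi,\xi',q,y)$ be jointly distributed, where $(\xi,\xi')$ is a typical step. Given these variables, draw $z\sim\nu_\xi$ and $z'\sim\nu_{\xi'}$. Then*
$$\Pr[\mathrm{guess}(z',q)=y]\le e^\varepsilon\big(\Pr[\mathrm{guess}(z,q)=y]+2\eta+\delta\big).$$

*Proof.* Draw $D\sim\mathcal D$, and consider the $k$ moves $\widetilde w_j$ of the same type as $\xi'-\xi$. They are independent given $\xi(D)$, so
$$\sum_jI\big(\widetilde w_j;\mathcal A_1(D)\,\big|\,\xi(D)\big)\le S\ln2.$$
Fix an index $j$ whose term is at most $(S\ln2)/k$. Let $D'$ be $D$ with $u_j$ flipped. Then $(\xi(D),\xi(D'))$ has the law of $(\xi,\xi')$.

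Write $\approx_\eta$ for total variation distance at most $\eta$. Pinsker's inequality gives
$$\big(\xi(D),\xi(D'),\mathcal A_1(D)\big)\approx_\eta(\xi,\xi',z). \tag{6}$$
The pair $(D',D)$ has the same law as $(D,D')$. Exchanging their roles gives
$$\big(\xi(D),\xi(D'),\mathcal A_1(D')\big)\approx_\eta(\xi,\xi',z'). \tag{7}$$

Using fresh randomness, draw $(q,y)$ from its conditional law given $(\xi,\xi')=(\xi(D),\xi(D'))$. Appending $(q,y)$ preserves (6) and (7). The datasets $D$ and $D'$ are neighbors. Applying privacy for each fixed $(D,q,y)$ and averaging, we obtain
$$\Pr[\mathrm{guess}(\mathcal A_1(D'),q)=y]\le e^\varepsilon\Pr[\mathrm{guess}(\mathcal A_1(D),q)=y]+\delta.$$
Together with (6) and (7), this proves the lemma. ∎

### 4.5 The proof of Theorem 4.1

Only Item 4 remains. Suppose that $\mathcal A$ has error $1/3$, that $\delta=2^{-d}$, and that $S<2^{-d}k$. Then $\eta\le2^{-d/2}$. We construct a walk whose steps are individually typical, but which ends with a pointer on a mismatch in every row.

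**The walk.** For each row $x$ and each of the $\ell$ coordinates, independently generate a sequence of $m$ signs as follows. Choose $j$ uniformly from $\{0,\dots,m-1\}$, write $j$ minus signs followed by $m-j$ plus signs, and multiply the whole sequence by a uniform sign.

This defines vectors $\sigma_{x,1},\dots,\sigma_{x,m}\in\{\pm1\}^\ell$, each of which is uniform. Their sum is uniform in $\mathbb T$, because $m$ is odd and so $\pm(m-2j)$ is uniform modulo $m$.

Independently choose uniform $b_1,\dots,b_N\in[B]$, a uniform $y\in Y$, and a uniform state $\xi_0$. Let the query $q$ consist of the tables of $\xi_0$. Using the pointers of $\xi_0$, put
$$p_x=c_{x,b_x}+\sum_{t=1}^m\sigma_{x,t}.$$
Define the remaining states as follows.

1. Obtain $\xi_1$ from $\xi_0$ by adding $y$ at position $(b_x,p_x)$ in every row $x$.
2. For $t=1,\dots,m$, obtain $\xi_{t+1}$ from $\xi_t$ by adding $\sigma_{x,t}$ to pointer $b_x$ in every row $x$.

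**Every step is typical.** Given $\xi_0$ and $y$, the positions $(b_x,p_x)$ are independent and uniform. Thus $\xi_1-\xi_0$ is a random edit independent of $\xi_0$.

Now condition on $y$, all the $b_x$ and all the signs. The map $\xi_0\mapsto\xi_t$ is then a bijection: one first recovers the original pointers, and then undoes the edit. So $\xi_t$ is uniform and independent of the conditioned variables. For $t\ge1$, the increment $\xi_{t+1}-\xi_t$ is a function of those variables, and it has the law of a random shift.

**The endpoints.** Let $\pi_t=\Pr[\mathrm{guess}(z_t,q)=y]$, where $z_t\sim\nu_{\xi_t}$. The pair $(z_0,q)$ is independent of $y$, so
$$\pi_0=1/|Y|\le2^{1-d}.$$

In the state $\xi_{m+1}$, every row has exactly one mismatch, with distance $0$ and value $y$. For any dataset with this state, $G$ is therefore the indicator vector of $y$.

We may generate $z_{m+1}$ by drawing $D\sim\mathcal D$ conditioned on $\xi(D)=\xi_{m+1}$ and running $\mathcal A_1$. Since $\xi_{m+1}$ is uniform, $D$ has marginal law $\mathcal D$. By Lemma 4.3, it is flat with probability at least $0.9$.

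For a flat $D$, inequality (1) gives $P_y(D,q)=1$ and $P_{y'}(D,q)\le2\gamma$ for all $y'\ne y$. Any answer within $1/3$ of this vector has its largest coordinate at $y$. Hence $\pi_{m+1}\ge0.8$.

**The contradiction.** Apply Lemma 4.5 to each of the $m+1$ steps. Since $\varepsilon(m+1)\le d/4$ and $m+1\le2^\Lambda$,
$$0.8\le e^{d/4}\big(2^{1-d}+(m+1)(2\eta+\delta)\big)\le5\cdot2^\Lambda e^{d/4}\,2^{-d/2}\le5\cdot2^{\Lambda-d/8}.$$
This is false when $d\ge C\Lambda$ and $C$ is large enough. ∎

## 5 Construction of a Private Algorithm from a Non-private One

We now show that the sensitivities in Theorems 3.1 and 4.1 cannot be substantially reduced. In this section $\alpha>0$ is arbitrary.

**Theorem 5.1.** *Let $P:X^n\times Q\to M$ have sensitivity $\Delta$, and suppose that it can be solved with space $s\ge1$ and error $\alpha$. Let $d\ge1$ be an integer such that, for every $q$, the set $\{P(D,q):D\in X^n\}$ is covered by $2^d$ balls of radius $2\alpha$. The choice $d=s$ is always valid. If*
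$$\Delta\le10^{-6}\cdot\frac{\alpha\,\varepsilon^2}{s\,d^2},$$
*then $P$ has an $\varepsilon$-DP algorithm with space $100sd$ and error $6\alpha$.*

For $\alpha\le1/20$, the error is less than $1/3$. Taking $d=\lceil\log(1/\alpha)\rceil$ gives Item 2 of Theorem 1.3, and taking $d=s$ gives Item 2 of Theorem 1.4.

Let $(\mathcal A_1,\mathcal A_2)$ be the given non-private algorithm. We first replace $\mathcal A_1$ by a stable procedure.

**Lemma 5.2.** *There are distributions $\mu_D$ on $\{0,1\}^s$ with the following properties.*

1. *For every $D$ and $q$, if $z\sim\mu_D$, then $\mathcal A_2(z,q)$ is within $2\alpha$ of $P(D,q)$ with probability at least $4/5$.*
2. *For neighbors $D,D'$, the total variation distance between $\mu_D$ and $\mu_{D'}$ is at most $\tau:=\sqrt{5s\Delta/\alpha}$.*

*Proof.* Let $f(a)=\min\{1,\max\{0,a/\alpha-1\}\}$, and let $U$ be uniform on $\{0,1\}^s$. Let $\mu_D$ minimize the continuous function
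$$F_D(\mu)=\sup_q\ \mathbb E_{z\sim\mu,\,\mathcal A_2}\Big[f\big(\mathrm{dist}(\mathcal A_2(z,q),P(D,q))\big)\Big]+\frac{\mathrm{KL}(\mu\|U)}{10s}$$
over the probability simplex.

At the law of $\mathcal A_1(D)$, each of the two terms is at most $1/10$. Thus $F_D(\mu_D)\le1/5$. Since $f(a)=1$ for $a\ge2\alpha$, this proves Item 1.

The first term of $F_D$ is convex. By Pinsker's inequality, the second is $\frac1{10s}$-strongly convex in $\ell_1$. Hence
$$F_D(\mu_{D'})-F_D(\mu_D)\ge\frac{\|\mu_D-\mu_{D'}\|_1^2}{20s}.$$
Add the same inequality with $D$ and $D'$ exchanged. Since $|F_D-F_{D'}|\le\Delta/\alpha$ pointwise, we get $\|\mu_D-\mu_{D'}\|_1^2\le20s\Delta/\alpha$. This proves Item 2. ∎

*Proof of Theorem 5.1.* We first check that $d=s$ is valid. Fix $q$, and say that $z$ *serves* $a\in M$ if $\mathcal A_2(z,q)$ is within $\alpha$ of $a$ with probability greater than $1/2$. Every $P(D,q)$ is served by some $z$. Any two points served by the same $z$ are within $2\alpha$ of each other. So $2^s$ balls suffice.

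**The algorithm.** Let $t=100d$. Store independent samples $z_1,\dots,z_t\sim\mu_D$. Given $q$, compute $a_i\leftarrow\mathcal A_2(z_i,q)$ independently for each $i$. For each center $c$ of a fixed cover for $q$, let
$$\mathrm{score}(c)=|\{i:\mathrm{dist}(a_i,c)\le4\alpha\}|.$$
Output $c$ with probability proportional to $2^{\mathrm{score}(c)}$.

**Accuracy.** By Lemma 5.2 and Hoeffding's inequality, with probability at least $0.97$, at least $2t/3$ of the $a_i$ are within $2\alpha$ of $P(D,q)$. In that case some center has score at least $2t/3$. Every center farther than $6\alpha$ from $P(D,q)$ has score at most $t/3$. Such centers are selected with total probability at most $2^{d-t/3}<0.01$.

**Privacy.** Fix a query, an event, and neighbors $D,D'$. Change the laws of the samples from $\mu_{D'}$ to $\mu_D$, one at a time.

At step $i$, let $h(z)$ be the probability of the event given $z_i=z$. Changing $a_i$ changes every score by at most $1$, and so changes every output probability by a factor of at most $4$. Thus $\max h\le4\min h$, and
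$$\mathbb E_{\mu_D}h\le\mathbb E_{\mu_{D'}}h+\tau(\max h-\min h)\le(1+3\tau)\,\mathbb E_{\mu_{D'}}h.$$
Over all $t$ steps, the probability of the event grows by a factor of at most $e^{3t\tau}$. Finally, $3t\tau=300d\sqrt{5s\Delta/\alpha}\le\varepsilon$. ∎
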